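# How fast can a multi-observer forget? Sharp thresholds for globally Lipschitz plants

Claude

*Autonomous unpublished manuscript*

**Abstract.** A hybrid multi-observer runs a nominal observer next to copies with arbitrary gains, and selects an estimate by comparing exponentially discounted costs. Input-to-state stability is known when the forgetting rate $\nu$ of these costs is at most the decay rate $\alpha$ of the nominal Lyapunov function. We determine how far this condition can be relaxed, for globally Lipschitz plants with linear output and a Lyapunov function with quadratic bounds. The threshold is a detectability exponent $\alpha_\star\ge\alpha$ of the plant. Below it, every bank of bounded gains is input-to-state stable with linear gain. Above it, under a mild condition on the hysteresis, a single bounded time-varying gain destroys this property. For linear plants with constant gains, every $\nu$ is admissible. With the other constants fixed, the error amplification is then at most exponential in the number of outputs, whatever the state dimension and the number of modes. It is bounded independently of the number of outputs if $\nu\le\alpha$, and can be exponential for any $\nu>\alpha$. Without disturbance and noise, exponential convergence persists up to $\nu=2\alpha$. A planar example with constant gains shows that neither $\alpha$ nor $2\alpha$ can be increased.

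## I. Introduction

Convergent observers can be designed for many classes of nonlinear systems [3], but choosing their gains remains difficult. Petri, Postoyan, Astolfi, Nešić and Andrieu [1] proposed to make this choice online. Their scheme runs a robust nominal observer in parallel with copies whose gains are arbitrary. Each copy, called a mode, is scored by a discounted least-squares cost in the spirit of [4]. One mode is selected by a hysteresis logic, as in supervisory control and estimation [5]–[7]. The selected estimation error is input-to-state stable even though the additional modes may diverge.

This guarantee requires the forgetting rate $\nu$ of the costs to be at most the nominal rate $\alpha$. The journal version [2] keeps this restriction. The restriction has a practical cost: when $\nu<\alpha$, a mode that converges much faster than the nominal observer may never be selected (Remark 2).

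Related conditions appear in optimization-based estimation, where the discount factor is matched to an incremental input/output-to-state stability estimate of the plant [8]–[11]. In particular, it is shown in [11] that, under such a matching, any estimate whose cost does not exceed that of an observer-based candidate is robustly stable. Detectability estimates of this type are necessary for the existence of robust observers [9], [10], and the slowest unobservable mode is noted in [9] to limit the convergence rate. These works do not say whether a given selection scheme fails when it forgets faster. To our knowledge this question is open for the multi-observer.

We answer it for globally Lipschitz plants with linear output, assuming that the nominal Lyapunov function has quadratic bounds. Our results are the following.

- **The threshold is a property of the plant.** It is the decay rate $\alpha_\star$ of nearly indistinguishable pairs of trajectories. For $\nu<\alpha_\star$, every bounded bank is input-to-state stable with linear gain. For $\nu>\alpha_\star$ and under a mild hysteresis condition, one time-varying gain makes the amplification infinite (Theorem 1).
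- **Linear plants with constant gains tolerate every $\nu$.** The threshold reappears in the size of the amplification. With the other constants fixed, it is $e^{O(n_y)}$ for $n_y$ outputs, and this order is attained for each $\nu>\alpha$. It is $O(1)$ for $\nu\le\alpha$ (Theorem 2).
- **Without disturbance and noise the admissible range doubles** to $\nu\le2\alpha$ (Theorem 3).
- **Both $\alpha$ and $2\alpha$ are optimal under the assumptions of [1]**, already for an autonomous planar plant and two constant gains (Theorem 4).

The sufficiency part of Theorem 1 follows the cost-comparison principle of [1], [11]. The converse part and Theorems 2–4 are the main novelty.

Sections II–IV fix the notation, the problem and the scheme. Section V states the general results, Section VI treats the planar example and Section VII concludes. All proofs are in the Appendix.

## II. Preliminaries

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the induced matrix norm, $\|v\|_{[0,t]}$ for the essential supremum of $|v|$ on $[0,t]$, and $s_+:=\max\{s,0\}$. Signals are measurable and locally essentially bounded. Hybrid solutions are indexed by the time $t$ and the jump counter $j$, as in [1], [12]. The letter $K$ denotes a positive constant whose value may change between occurrences. It never depends on the solution under consideration.

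## III. Problem statement

Consider the plant
$$\dot x=f(x,u)+v,\qquad y=Cx+w,\tag{1}$$
with state $x\in\mathbb R^{n_x}$, output $y\in\mathbb R^{n_y}$ and $C\ne0$. The known input $u$ takes values in a nonempty closed set $\mathcal U$. The disturbance $v$ and the noise $w$ are unknown and unconstrained. The map $f$ is continuous, and globally $\kappa$-Lipschitz in $x$ uniformly in $u$. A constant nominal gain $L_1$ is given, with the following property.

**Assumption 1.** There exist $\alpha,\gamma,\underline c,\overline c>0$ and a continuously differentiable $V$ such that $\underline c|e|^2\le V(e)\le\overline c|e|^2$ and
$$\langle\nabla V(e),\,f(x,u)-f(x-e,u)-L_1Ce+d\rangle\le-\alpha V(e)+\gamma|d|^2\tag{2}$$
for all $x,e,d\in\mathbb R^{n_x}$ and $u\in\mathcal U$. □

This implies Assumptions 1 and 2 of [1] with the same $\alpha$. Our goal is to find the forgetting rates for which the scheme below is stable for all choices of the additional gains.

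## IV. Hybrid estimation scheme

### A. Modes and monitoring variables

For $k\in\{1,\dots,N+1\}$, mode $k$ and its monitoring variable $\eta_k\ge0$ obey
$$\dot{\hat x}_k=f(\hat x_k,u)+L_kr_k,\qquad r_k:=y-C\hat x_k,\tag{3}$$
$$\dot\eta_k=-\nu\eta_k+\lambda_1|r_k|^2+\lambda_2|L_kr_k|^2,\tag{4}$$
where $\nu,\lambda_1>0$ and $\lambda_2\ge0$. We set $e_k:=x-\hat x_k$. As in [2, Remark 3], the gains $L_2,\dots,L_{N+1}$ may be measurable functions of time. All gains satisfy $\|L_k\|\le M$ for some $M>0$.

**Remark 1.** The statement of [1, Theorem 1] also allows $\lambda_1=0$, but this case must be excluded for arbitrary gains. Take the scalar plant $f(x,u)=x$, $C=1$, with $L_1=2$, $L_2=0$ and $\eta_2(0,0)=0<\eta_1(0,0)$. If $\lambda_1=0$, mode 2 remains selected while its error grows like $e^t$. □

### B. Selection criterion and reset rule

Let $\varepsilon\in(0,1]$. The selected index $\sigma$ initially minimizes $\eta_k$. Flow is allowed while
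$$\varepsilon\eta_\sigma\le\eta_k\quad\text{for all }k,\tag{5}$$
and a jump is allowed when $\eta_k\le\varepsilon\eta_\sigma$ for some $k\ne\sigma$. At a jump, $\sigma$ becomes a minimizer of $\eta_k$. *Without resets*, nothing else changes. *With resets*, each pair $(\hat x_k,\eta_k)$ with $k\ge2$ is overwritten by the pair of a minimizer. Thus (5) holds along every solution.

Unless stated otherwise, our results hold for both options. As in [1], upper bounds hold on the domain of each solution. Our lower bounds involve only the first jump, so they do not rely on Zeno behavior.

### C. Stability measure

Define
$$E:=\max_k\big(|e_k(0,0)|^2+\eta_k(0,0)\big)^{1/2},\qquad W(t):=\|v\|_{[0,t]}+\|w\|_{[0,t]}.$$
The scheme is *input-to-state stable with linear gain* if there are $K,a>0$ such that every solution satisfies
$$|e_\sigma(t,j)|\le K\big(e^{-at}E+W(t)\big).\tag{6}$$
Its *amplification* $\Gamma$ is the supremum of $|e_\sigma(t,j)|/(E+W(t))$ over all inputs, solutions and hybrid times with $E+W(t)>0$. Initial conditions alone give $\Gamma\ge1$, and (6) implies $\Gamma<\infty$.

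We call *data* the numbers $\kappa,\|C\|,\|L_1\|,M,\alpha,\gamma,\underline c,\overline c,\nu,\lambda_1,\lambda_2,\varepsilon$. They do not include $n_x$, $n_y$ or $N$.

## V. Stability guarantees and their limits

### A. Detectability exponent

Take two distinct solutions of $\dot x=f(x,u)$ on $[0,T]$ with the same input, and let $\Delta$ be their difference. We call them *$\delta$-indistinguishable* if $|C\Delta|\le\delta|\Delta|$ on $[0,T]$. Let $\rho_\delta(T)$ be the supremum of $|\Delta(T)|^2/|\Delta(0)|^2$ over such pairs, or $0$ if there are none. Define
$$\rho(T):=\inf_{\delta>0}\rho_\delta(T),\qquad\alpha_\star:=\sup_{T>0}\Big(-\frac1T\ln\rho(T)\Big).\tag{7}$$

This exponent depends only on the plant, and $\alpha\le\alpha_\star\le\infty$. Indeed, along a $\delta$-indistinguishable pair, (2) with $d=L_1C\Delta$ gives $\dot V\le(-\alpha+K\delta^2)V$. Hence $\rho(T)\le(\overline c/\underline c)e^{-\alpha T}$ for all $T$.

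It follows that $\alpha_\star=\infty$ whenever Assumption 1 can be met with arbitrarily large $\alpha$, as in globally Lipschitz high-gain designs [13]. For a linear plant, $\rho(T)^{1/2}$ is the norm of $e^{AT}$ on the unobservable subspace. Then $\alpha_\star$ is twice the decay rate of the slowest unobservable mode.

### B. The threshold

The converse results use the following condition, in which $M_0\ge0$ will bound the norm of the additional gain:
$$\lambda_1+\lambda_2M_0^2<\varepsilon\big(\lambda_1+\lambda_2\|L_1\|^2\big).\tag{8}$$
It says that a short burst of noise can make the scheme prefer a gain of norm $M_0$ to the nominal one. With $M_0=0$ and the weights and nominal gain of the example in [1], it holds for all $\varepsilon\ge2\cdot10^{-10}$.

**Theorem 1.** Suppose Assumption 1 holds.

(i) Let $\nu<\alpha_\star$. For any bounded gains there is $K$ such that
$$|e_\sigma(t,j)|^2\le K\Big(e^{-\nu t}E^2+\int_0^te^{-\nu(t-s)}\big(|e_k|^2+|v|^2+|w|^2\big)\,ds\Big).\tag{9}$$
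This holds for $k=1$ and, without resets, for every $k$. In particular, (6) holds.

(ii) Let $\nu>\alpha_\star$, and let (8) hold with $M_0=0$. There is a time-varying gain with $\|L_2(t)\|\le4(\kappa+\nu)/\|C\|$ for which the scheme with $N=1$ has $\Gamma=\infty$. □

Item (ii) rules out linear gains. For a general plant it does not rule out an estimate with a nonlinear gain, but Section VI gives a plant for which every such estimate fails. We make no claim at $\nu=\alpha_\star$.

**Remark 2.** Let $v=w=0$. Suppose $\nu<\alpha$, $\varepsilon<1$, $\sigma(0,0)=1$ and $\eta_k(0,0)=1$ for all $k$. Then $e^{\nu t}\eta_1\le1+K|e_1(0,0)|^2$ and $e^{\nu t}\eta_k\ge1$. For a small nominal initial error no jump ever occurs, however fast the other modes converge.

Suppose instead that $\alpha<\nu<\alpha_\star$ and resets are not used. If $|e_k|^2$ decays at a rate larger than $\nu$ for some $k$, then (9) shows that $|e_\sigma|^2$ decays at rate $\nu$. The enlarged range therefore guarantees a speed-up of the true estimation error. □

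### C. Linear plants with constant gains

For linear plants, the time dependence of the gain in Theorem 1(ii) is essential.

**Theorem 2.** Consider plants with $f(x,u)=Ax+\phi(u)$ and constant gains.

(i) Suppose Assumption 1 holds. For every $\nu>0$ there are $K,a>0$, depending only on the data, such that
$$|e_\sigma(t,j)|\le e^{Kn_y}\big(e^{-at}E+W(t)\big).$$
If $\nu\le\alpha$, the factor $e^{Kn_y}$ can be replaced by $K$.

(ii) Fix any $\nu>\alpha>0$, $\lambda_1,\lambda_2>0$ and $\varepsilon\in(0,1]$. For each $n_y\ge1$ there is a plant with two constant gains such that Assumption 1 holds with this $\alpha$, both $A-L_1C$ and $A-L_2C$ are Hurwitz, and
$$\Gamma\ge e^{n_y}/K.$$
The data and $K$ are the same for all $n_y$. □

The price of fast forgetting is thus governed by the number of outputs. For single-output linear plants, it is bounded in terms of the data alone.

### D. The noise-free case

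**Theorem 3.** Suppose Assumption 1 holds, $\nu>\alpha$ and $v=w=0$. Let $\beta:=\nu-\alpha$ and $c:=4\gamma M^2\|C\|^2/\underline c$. There is $K$, depending only on the data, such that
$$|e_\sigma(t,j)|^2\le KE^2\exp\Big(-\Big(\alpha-\frac{c\beta}{c+\beta}\Big)t\Big).\tag{10}$$
The rate in (10) exceeds $2\alpha-\nu$. Hence $e_\sigma$ converges exponentially whenever $\alpha<\nu\le2\alpha$. □

### E. Key properties

The proofs rest on three lemmas. In all three, Assumption 1 is in force, $a:=\min\{\alpha,\nu\}/8$, and $K$ depends only on the data and, in Lemma 2, on $M_0$.

The first lemma replaces the hybrid history of the selected estimate by a continuous curve.

**Lemma 1.** Fix a solution and a hybrid time $(t,j)$, and write $W:=W(t)$. There exist an absolutely continuous pair $(\chi,\eta)$ on $[0,t]$ and times $0=s_0\le\dots\le s_p=t$ with the following properties, where $e:=x-\chi$.

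(i) The pair starts at the initial condition of some mode and ends at $(\hat x_\sigma,\eta_\sigma)(t,j)$. On each $[s_i,s_{i+1}]$ it solves (3)–(4) for a single index $k$.

(ii) For all $i$, $\eta(s_i)\le K(e^{-as_i}E+W)^2$. If $\nu>\alpha$ and $W=0$, then $\eta(t)\le Ke^{-\alpha t}E^2$.

(iii) For $0\le s'\le s\le t$,
$$|e(s)|^2\le K\big(e^{-\alpha(s-s')}|e(s')|^2+e^{(\nu-\alpha)_+(s-s')}\eta(s)+W^2\big).\tag{11}$$
□

The second lemma turns a large but forgotten error into a large selected error. A *free run* is a solution of (1), and of (3)–(4) for $k=2$, with $v=w=0$, $\eta_2(0)>0$ and no jumps.

**Lemma 2.** Let $N=1$ and let (8) hold. Let $I=[t_*,t_*+1]$, with $\|L_2\|\le M_0$ on $I$. Suppose that a free run and numbers $m,R>0$ satisfy
$$|e_2(0)|^2+\eta_2(0)\le m^2,\qquad\eta_2(t_*)\le m^2,\qquad|Ce_2|\le m\ \text{ and }\ |e_2|\ge R\ \text{ on }I.$$
Then the scheme has a solution with $v=0$, $E\le m$, $\sup|w|\le Km$ and $|e_\sigma(t,1)|\ge R-Km$ for some $t\in I$. Consequently $\Gamma\ge R/(Km)$. □

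The third lemma is an exponential dichotomy whose constant does not depend on the state dimension.

**Lemma 3.** In the setting of Theorem 2, each $A_k:=A-L_kC$ commutes with a projection $P$ such that, for all $s\ge0$,
$$\|e^{A_ks}P\|\le e^{Kn_y}e^{-as},\qquad\|e^{-A_ks}(I-P)\|\le e^{Kn_y}e^{2as}.$$
□

## VI. Case study

Let $b>\mu>0$ and $\ell\ge5$. For $x=(p,q)\in\mathbb R^2$, consider
$$\dot x=-\mu x+b\,(4p+q)_+\begin{bmatrix}1\\0\end{bmatrix}+v,\qquad y=p+w,\tag{12}$$
with $N=1$ and the constant gains $L_1=b(\ell,0)^\top$ and $L_2=b(1,2)^\top$.

When the plant rests at the origin, mode 2 has homoclinic orbits of every size. Along them its error first grows, and then moves into a direction that is invisible from the output. If $\nu>2\mu$, the monitoring variable forgets the excursion before the error has decayed.

**Theorem 4.** System (12) has the following properties.

(i) Assumption 1 holds for every $\alpha<2\mu$, and $\alpha_\star=2\mu$.

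(ii) Let $\nu>2\mu$, and let (8) hold with $M_0=\sqrt5\,b$. For every $\delta>0$ there is a solution with $v=0$, $E+\sup|w|\le\delta$ and $\sup|e_\sigma|\ge1/\delta$.

(iii) Let $\beta:=\nu-2\mu\in(0,2b)$, with any $\lambda_1>0$, $\lambda_2\ge0$ and $\varepsilon\in(0,1]$. There is $K$ such that, for arbitrarily large $t$, some solution with $v=w=0$ and $E>0$ satisfies
$$|e_\sigma(t,1)|^2\ge\frac{E^2}{K}\exp\Big(-\Big(2\mu-\frac{2b\beta}{2b+\beta}\Big)t\Big).\tag{13}$$
□

Given any $\nu>\alpha>0$, $\lambda_1,\lambda_2>0$ and $\varepsilon\in(0,1]$, choose $2\mu\in(\alpha,\nu)$ and $\ell$ large. By (i) and (ii), the assumptions of [1] hold except for $\nu\le\alpha$, and no input-to-state stability estimate is valid. This condition of [1, Theorem 1] therefore cannot be relaxed at all in general.

As $2\mu\downarrow\alpha$ and $b\to\infty$, the rate in (13) tends to $2\alpha-\nu$. This is therefore the best rate in Theorem 3 that is valid for all plants and gains. For $\nu>2\alpha$ the rate in (13) can be made negative. Since (12) is positively homogeneous, arbitrarily small initial errors then produce arbitrarily large selected errors without any noise.

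For $\alpha<\nu\le2\alpha$, the same example converges exponentially in every noise-free run, yet is not robust to arbitrarily small noise.

## VII. Conclusion

We have located the forgetting rate at which a hybrid multi-observer with arbitrary bounded gains loses linear-gain stability, for globally Lipschitz plants with linear output and under a mild hysteresis condition. It is the detectability exponent of the plant, which may be much larger than the nominal rate. In terms of the nominal rate alone, the optimal conditions are $\nu\le\alpha$ with noise and $\nu\le2\alpha$ without. Linear plants with constant gains are always stable, with a worst-case amplification that is exponential in the number of outputs when $\nu>\alpha$. The critical case $\nu=\alpha_\star$, and the exact threshold of a given nonlinear plant under constant gains, remain open.

## Appendix

**Proof of Lemma 1.** Follow the selected pair backward in hybrid time. Whenever it was overwritten at a jump, continue with the mode from which it was copied. There are only $j$ jumps, so this defines $(\chi,\eta)$. Taking the copy times as $s_1,\dots,s_{p-1}$ gives (i).

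A copied mode minimizes the monitoring variables. Together with (5), this gives $\eta(s_i)\le\eta_1(s_i)/\varepsilon$ for $i\ge1$, while $\eta(0)\le E^2$. Inequality (2) with $d=v-L_1w$ yields $|e_1(s)|^2\le K(e^{-\alpha s}E^2+W^2)$. Substituting this in (4) proves both parts of (ii).

Let $r:=y-C\chi$, and let $L$ be the gain in use along $\chi$. Inequality (2) with $d=v-L_1w-(L-L_1)r$ gives
$$\tfrac{d}{ds}V(e)\le-\alpha V(e)+K(|r|^2+W^2).$$
Integrate on $[s',s]$ and use $\lambda_1\int_{s'}^se^{-\nu(s-\theta)}|r(\theta)|^2d\theta\le\eta(s)$ to obtain (11). ∎

**Proof of Lemma 2.** Write (8) as $c_2<\varepsilon c_1$. Start the plant and mode 2 as in the free run, with $e_1(0)=0$, $\eta_1(0)=0$ and $\sigma(0,0)=1$. Keep $w=0$ until $t_*$. Then $\eta_1=0<\eta_2$ on $[0,t_*]$, so no jump occurs.

Choose a unit vector $\omega$ with $|L_1\omega|=\|L_1\|$ and a number $h\in(0,1]$. Apply $w=(m/h)\omega$ on $[t_*,t_*+h]$, and consider the evolution without jumps. By Grönwall's inequality, the pulse displaces each of $e_1,e_2$ by at most $Km$ on this interval, uniformly in $h$. Hence $|r_1-w|\le Km$ and $|r_2|\le m/h+Km$. Integrating (4) gives
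$$\eta_1(t_*+h)\ge\frac{m^2}{h}(c_1-Kh),\qquad\eta_2(t_*+h)\le\frac{m^2}{h}(c_2+Kh).$$
Fix $h$, in terms of the data and $M_0$, so that these bounds imply $\eta_2<\varepsilon\eta_1$ at $t_*+h$.

There is then a first time $t\in(t_*,t_*+h)$ at which $\eta_2=\varepsilon\eta_1$. Jump at this time, select mode 2 and, with resets, copy it onto itself. For $\varepsilon<1$ this is the only possible outcome of the jump. We obtain $|e_\sigma(t,1)|\ge R-Km$. The last claim follows because $\Gamma\ge1$. ∎

**Proof of Theorem 1(i).** Here $K$ may depend on the plant. By (7), there are $T,\delta>0$ with $\rho_\delta(T)<e^{-\nu T}$. We claim that the difference $\Delta$ of any two unperturbed solutions with the same input satisfies
$$|\Delta(T)|\le\rho_\delta(T)^{1/2}|\Delta(0)|+K\Big(\int_0^T|C\Delta|^2\Big)^{1/2}.\tag{14}$$
This is clear if $\Delta=0$ or the pair is $\delta$-indistinguishable. Otherwise, $|C\Delta(s)|>\delta|\Delta(s)|$ for some $s$. Since $|\dot\Delta|\le\kappa|\Delta|$, we have $|\Delta|\le e^{\kappa T}|\Delta(s)|$ on $[0,T]$, and $C\Delta$ has Lipschitz constant at most $K|\Delta(s)|$. So $|C\Delta|\ge\delta|\Delta(s)|/2$ on an interval of length $1/K$, which proves (14).

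Take $(\chi,\eta)$ from Lemma 1 and set $g:=|y-C\chi|^2+|v|^2+|w|^2$. On a window $[s,s+T]\subset[0,t]$, apply (14) to the unperturbed solutions issued from $x(s)$ and $\chi(s)$. By Grönwall's inequality, their difference stays within $K(\int_s^{s+T}g)^{1/2}$ of $e$. Also $|Ce|^2\le2g$. Since $\rho_\delta(T)<e^{-\nu T}$, Young's inequality gives
$$e^{\nu(s+T)}|e(s+T)|^2\le e^{\nu s}|e(s)|^2+K\int_s^{s+T}e^{\nu\theta}g(\theta)\,d\theta.$$
Sum over consecutive windows ending at $t$. The remaining initial interval is shorter than $T$ and is handled by Grönwall's inequality. Using (4), we get
$$|e(t)|^2\le K\Big(e^{-\nu t}E^2+\eta(t)+\int_0^te^{-\nu(t-s)}(|v|^2+|w|^2)\,ds\Big).$$
By (5), $\eta(t)\le\eta_k(t,j)/\varepsilon$. If mode $k$ is never reset, integrating (4) with $r_k=Ce_k+w$ gives (9). The bound on $e_1$ in the proof of Lemma 1 then gives (6). ∎

**Proof of Theorem 1(ii).** *Step 1: one excursion.* Let $T\ge2$ and $\delta:=\frac12\|C\|e^{-(\kappa+\nu)T}$. By (7), $\rho_\delta(T)\ge e^{-\alpha_\star T}$. Hence there is a $\delta$-indistinguishable pair $x,x'$ whose difference $\Delta=x-x'$ satisfies, with $D:=|\Delta(0)|$,
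$$|\Delta(T)|\ge\tfrac12De^{-\alpha_\star T/2},\qquad|C\Delta|\le\tfrac12\|C\|De^{-\nu T}\ \text{ on }[0,T].$$
Extend $x$ to negative times using a constant input. Choose a unit vector $\xi$ with $|C\xi|=\|C\|$, and define
$$e(s):=\Delta(s)+De^{-\nu s}\xi\ \text{ on }[0,T-1],\qquad e(s):=e^{\nu s}e(0)\ \text{ on }[-T,0].$$
On $[-T,T-1]$ we then have
$$\tfrac12\|C\|De^{-\nu|s|}\le|Ce(s)|\le\tfrac32\|C\|De^{-\nu|s|}.\tag{15}$$

Let $\chi:=x-e$ and $d:=\dot\chi-f(\chi,u)$. Compare $\chi$ with $x'$ for $s\ge0$, and with $x$ for $s\le0$, using $|e(0)|\le2D$. This gives $|d(s)|\le2(\kappa+\nu)De^{-\nu|s|}$. Therefore the gain
$$L:=d\,(Ce)^\top/|Ce|^2$$
has norm at most $4(\kappa+\nu)/\|C\|$, and $\chi$ solves (3) with this gain and $w=0$.

Continue $\chi$ on $(T-1,T]$ with $L=0$. On that interval $|e-\Delta|\le KDe^{-\nu T}$ and $|\Delta|\ge e^{-\kappa}|\Delta(T)|$. For large $T$ it follows that
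$$|Ce|\le KDe^{-\nu T},\qquad|e|\ge De^{-\alpha_\star T/2}/K\quad\text{on }[T-1,T].\tag{16}$$

*Step 2: one gain for all excursions.* Let $T_i:=(i+1)!$ and $\theta_i:=2\sum_{1\le l<i}T_l$ for $i\ge1$, so that $\theta_i/T_i\to0$. On $[\theta_i,\theta_i+2T_i)$, define $L_2$ as the time shift of the gain of Step 1 for $T=T_i$.

Fix a large $i$ and write $T=T_i$. Shift the $i$th excursion to this interval. Solve the plant and mode 2 backward to time $0$, with $v=w=0$ and a constant input. On $[0,\theta_i]$,
$$|e_2|\le2De^{-\nu T}e^{(\kappa+M\|C\|)\theta_i}\le De^{-\nu T/2}.$$
Set $\eta_2(0):=D^2e^{-\nu T}$ and $t_*:=\theta_i+2T-1$. By (15),
$$\eta_2(t_*)\le KD^2e^{-\nu T}+KD^2\int_{\mathbb R}e^{-\nu(T-1-s)-2\nu|s|}\,ds\le KD^2e^{-\nu T}.$$
In view of (16), Lemma 2 applies with $M_0=0$, $m=KDe^{-\nu T/2}$ and $R=De^{-\alpha_\star T/2}/K$. Thus $\Gamma\ge e^{(\nu-\alpha_\star)T_i/2}/K$ for all large $i$. ∎

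**Proof of Lemma 3.** We apply the classical minimum-modulus argument for analytic functions, see [14, Ch. I], to a determinant of size $n_y$.

Assumption 1 gives $\|e^{A_1s}\|\le Ke^{-\alpha s/2}$. Since $3a<\alpha/2$, the resolvent $\mathcal R(z):=(zI-A_1)^{-1}$ is analytic and bounded by $K$ on $\operatorname{Re}z\ge-3a$. Put
$$G(z):=I_{n_y}+C\mathcal R(z)(L_k-L_1),\qquad F(z):=\det G(z).$$
On this half-plane, $\|G\|\le K$ and $|F|\le e^{Kn_y}$. Wherever $F\ne0$,
$$(zI-A_k)^{-1}=\mathcal R-\mathcal R(L_k-L_1)G^{-1}C\mathcal R,\qquad\|G^{-1}\|\le\|G\|^{n_y-1}/|F|.\tag{17}$$

Let $\Lambda:=\kappa+M\|C\|+2a+1$ and $Q:=\{-2a\le\operatorname{Re}z\le-a,\ |\operatorname{Im}z|\le\Lambda\}$. Choose a real $z_0$ so large that $\|G(z_0)-I\|\le1/2$ and that $Q$ lies in the open disc with center $z_0$ and radius $\varrho:=z_0+3a$. Choose $\varrho_1<\varrho_2<\varrho$ such that $Q\subset\{|z-z_0|\le\varrho_1\}$. These choices depend only on the data, and $|F(z_0)|\ge2^{-n_y}$.

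By Jensen's formula, $F$ has $l\le Kn_y$ zeros $z_1,\dots,z_l$ in $|z-z_0|\le\varrho_2$, counted with multiplicity. Write $F(z)=H(z)\prod_i(z-z_i)$. The maximum principle on the disc of radius $\varrho$ gives $|H|\le e^{K_1n_y}$, with $K_1$ depending only on the data. Moreover $|H(z_0)|\ge e^{-Kn_y}$. The function $K_1n_y-\ln|H|$ is nonnegative and harmonic on $|z-z_0|<\varrho_2$, so Harnack's inequality gives $|H|\ge e^{-Kn_y}$ on $Q$.

By Chebyshev's theorem, a monic real polynomial of degree $l$ has modulus at least $(a/4)^l$ somewhere on any closed interval of length $a$. So there is $\theta\in[-2a,-a]$ with $\prod_i|\theta-\operatorname{Re}z_i|\ge(a/4)^l$. Hence $|F|\ge e^{-Kn_y}$ on the segment $Q\cap\{\operatorname{Re}z=\theta\}$. By (17), the resolvent of $A_k$ is bounded by $e^{Kn_y}$ on this segment.

The segment cuts the square $\max\{|\operatorname{Re}z|,|\operatorname{Im}z|\}\le\Lambda$ into two rectangles. Since $\|A_k\|\le\Lambda-1$, the square contains the spectrum of $A_k$, and the resolvent has norm at most $1$ on its boundary. Let $P$ be the spectral projection of the left rectangle. Cauchy's formula for $e^{A_ks}P$ around the left rectangle, and for $e^{-A_ks}(I-P)$ around the right one, gives the two bounds. ∎

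**Proof of Theorem 2(i).** For $\nu\le\alpha$, use Lemma 1(ii) and (11) with $s'=0$ and $s=t$.

For general $\nu$, take the curve of Lemma 1. On $[s_i,s_{i+1}]$ we have $\dot e=A_ke+v-L_kw$ for a single $k$. Integrate $Pe$ forward from $s_i$, and $(I-P)e$ backward from $s_{i+1}$. For $s'\in[s_i,s_{i+1}]$, Lemma 3 gives
$$|e(s')|\le e^{Kn_y}\Big(e^{-a(s'-s_i)}|e(s_i)|+e^{2a(s_{i+1}-s')}\big(|e(s_{i+1})|+W\big)\Big).\tag{18}$$

We may assume $E+W>0$. Define $B(s):=e^{-as}E+W$ and $\Phi:=\max_i|e(s_i)|/B(s_i)$. Let $s$ be one of the $s_i$ at which the maximum is attained. By Lemma 1(ii), $\eta(s)\le KB(s)^2$. Fix $\tau>0$.

If $s\le\tau$, then (11) with $s'=0$ gives $\Phi\le Ke^{\nu\tau/2}$.

If $s>\tau$, then $s':=s-\tau$ lies in some $[s_i,s_{i+1}]$ with $s_{i+1}\le s$. We have
$$e^{-a(s'-s_i)}B(s_i)\le e^{a\tau}B(s),\qquad e^{2a(s_{i+1}-s')}B(s_{i+1})\le e^{2a\tau}B(s).$$
So (18) gives $|e(s')|\le e^{Kn_y}e^{2a\tau}(\Phi+1)B(s)$. Insert this in (11) and use $\alpha/2-2a\ge\alpha/4$:
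$$\Phi\le e^{Kn_y}e^{-\alpha\tau/4}(\Phi+1)+Ke^{\nu\tau/2}.$$

Take $\tau$ to be a multiple of $n_y$, with a factor depending only on the data, such that the coefficient of $\Phi+1$ is at most $1/2$. In both cases $\Phi\le e^{Kn_y}$. Since $s_p=t$, the claim follows. ∎

**Proof of Theorem 2(ii).** The example uses the familiar transient growth of bidiagonal matrices. Write $n:=n_y$, choose $2\mu\in(\alpha,\nu)$, and set
$$\beta:=\nu-2\mu,\qquad b:=2\beta,\qquad g:=e^{1+4\mu/\beta}.$$
Take $n_x=n+1$, $A=-\mu I$, $\phi=0$, $C=[I_n\ \ 0]$ and $J=[0\ \ I_n]^\top$. The gains are
$$L_1=\ell C^\top,\qquad L_2=b(C^\top-gJ),$$
where $\ell$ is so large that (8) holds with $M_0=b(1+g)$.

Assumption 1 holds with $V(e)=|e|^2$ and $\gamma=1/(2\mu-\alpha)$. Both matrices $A-L_kC$ are triangular with negative diagonal. The data do not depend on $n$.

Consider the free run with $e_2(0)=(1,0,\dots,0)$ and $\eta_2(0)=1$. It is given by $e_2(t)=e^{-\mu t}\zeta(bt)$, where
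$$\zeta_{i+1}(s)=e^{-s}\frac{(gs)^i}{i!}\quad(0\le i<n),\qquad\zeta_{n+1}(s)=g^n\int_0^s\frac{e^{-\theta}\theta^{n-1}}{(n-1)!}\,d\theta.$$
The integrand is a probability density with mean $n$. By Markov's inequality, $\zeta_{n+1}(s)\ge g^n/2$ for $s\ge2n$. Moreover,
$$|C\zeta(s)|\le e^{-s}\sum_{i<n}(2g)^i\frac{(s/2)^i}{i!}\le(2g)^ne^{-s/2}.$$
Hence $|Ce_2(t)|^2\le(2g)^{2n}e^{-(\nu+\beta)t}$, and (4) gives $\eta_2(t)\le K(2g)^{2n}e^{-\nu t}$.

Take $t_*:=4n/\beta$. Then $bt_*=8n$, $g^ne^{-\mu t_*}=e^n$ and $(2g)^ne^{-\nu t_*/2}=(2/e)^n\le1$. Lemma 2 applies with $m=K$ and $R=e^{n-\mu}/2$. ∎

**Proof of Theorem 3.** Along the curve of Lemma 1, apply (2) with $d=-(L-L_1)Ce$. This gives $\dot V\le(c-\alpha)V$, so $|e(s')|^2\le Ke^{(c-\alpha)s'}E^2$. By Lemma 1(ii) and (11), for every $s'\in[0,t]$,
$$|e(t)|^2\le KE^2e^{-\alpha t}\big(e^{cs'}+e^{\beta(t-s')}\big).$$
Choose $s'=\beta t/(c+\beta)$. ∎

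**Proof of Theorem 4.** Constants here may depend on the parameters of the example and of the scheme, but not on $T$.

(i) Write $e=(\tilde p,\tilde q)$ and $V=\tilde p^2+\varpi\tilde q^2$ with $\varpi>0$. The increment of the nonlinearity equals $\vartheta(4\tilde p+\tilde q)$ for some $\vartheta\in[0,1]$. For $d=0$, since $\ell\ge5$, the left side of (2) is at most
$$-2\mu V-2b\tilde p^2+2b|\tilde p\tilde q|\le-\Big(2\mu-\frac b{2\varpi}\Big)V.$$
Taking $\varpi$ large and applying Young's inequality to the term in $d$ proves (2) for any $\alpha<2\mu$. Thus $\alpha_\star\ge2\mu$. The solutions $0$ and $(0,-e^{-\mu t})$ have the same output, so $\alpha_\star\le2\mu$.

*The homoclinic orbits.* Define $\zeta=(\zeta_1,\zeta_2)$ by
$$\zeta(s)=\begin{cases}(3e^s-2e^{2s},\ -6e^s+2e^{2s}),&s\le0,\\(e^{-s},\ -6+2e^{-s}),&s\ge0.\end{cases}$$
The quantity $4\zeta_1+\zeta_2$ equals $6(e^s-e^{2s})\ge0$ for $s\le0$, and $6(e^{-s}-1)\le0$ for $s\ge0$. Differentiating shows that
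$$\zeta_1'=(4\zeta_1+\zeta_2)_+-\zeta_1,\qquad\zeta_2'=-2\zeta_1.$$
So, for $x\equiv0$, $w=0$ and any $T>0$, the curve $\hat x_2(t):=e^{bT-\mu t}\zeta(b(t-T))$ solves (3) for $k=2$. From the formula for $\zeta$,
$$|e_2(0)|\le7,\qquad1\le\frac{|r_2(t)|}{e^{bT-\mu t-b|t-T|}}\le3,\qquad|e_2(t)|\ge4e^{bT-\mu t}\ \text{ for }t\ge T.\tag{19}$$
Let $\eta_2(0)>0$ be independent of $T$, and let $\beta\in(0,2b)$ satisfy $\beta\le\nu-2\mu$. Integrating (4) yields
$$\eta_2(t)\le Ke^{(2b+\beta)T-(2\mu+\beta)t}.\tag{20}$$

(ii) Take $\beta:=\min\{\nu-2\mu,b\}$, $S:=(b-\mu)T/(2\mu)$ and $t_*:=T+S$. Then $bT-\mu t_*=\mu S$. By (19) and (20), Lemma 2 applies with
$$R=4e^{\mu S-\mu},\qquad m=K\max\{1,e^{(\mu-\beta/2)S}\}.$$
The ratio $R/m$ tends to infinity with $T$. Multiplying $x,\hat x_k,w$ by any $\theta>0$, and $\eta_k$ by $\theta^2$, maps solutions to solutions. Rescaling the solutions given by Lemma 2 proves (ii).

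(iii) Let $\beta=\nu-2\mu$ and $c_k:=\lambda_1+\lambda_2|L_k|^2$. For $x\equiv0$, the nominal mode and its monitoring variable have the solution
$$\hat x_1(t)=e^{-\mu t}(1,\ell-4),\qquad\eta_1(t)=(c_1/\beta)e^{-2\mu t}.$$
For $t\in[0,T]$, (19) gives
$$e^{2\mu t}\eta_2(t)\ge e^{-\beta t}\eta_2(0)+c_2\frac{e^{2bt}-e^{-\beta t}}{2b+\beta}.$$
Choose $\eta_2(0)$, independently of $T$, so that the right side exceeds $c_1/\beta$ for all $t\ge0$. Then $\sigma(0,0)=1$, $E\le K$, and no jump occurs on $[0,T]$.

By (20), there is a first time $t>T$ at which $\eta_2=\varepsilon\eta_1$, and it satisfies $(2b+\beta)T\ge\beta t-K$. Jump to mode 2 at that time, as in Lemma 2. By (19),
$$|e_\sigma(t,1)|^2\ge16e^{2bT-2\mu t}\ge\frac1K\exp\Big(\Big(\frac{2b\beta}{2b+\beta}-2\mu\Big)t\Big).$$
Since $T$ is arbitrary, (13) follows. ∎
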